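\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\IV}{\mathrm{IV}}
\newcommand{\ISB}{\mathrm{ISB}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\large\bf Piecewise linear density estimation for randomly sampled data without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract --} The marginal density of a stationary continuous-time process is estimated by a histogram or a frequency polygon from observations at renewal or jittered times. We prove that the integrated squared error is, to first order, that of the estimator built from the whole path plus the variance term of an independent sample. This holds in mean and in $L_1(P)$, with no mixing or ergodicity assumption and no bound on joint densities. It gives necessary and sufficient conditions, process by process, for the rate and for the constant of the independent case. For renewal times with a density and a finite mean, the formula holds for all such processes if and only if the inter-arrival variance is finite. We also construct a data-driven bin width with the optimal constant, assuming only integrable two-point mixing coefficients.

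\section{Introduction}

Let $\{X_t,t\in\R\}$ be a stationary process in $\R^d$ whose marginal density $f$ is to be estimated from the values at $n$ instants $t_1,\dots,t_n$. If the whole path on $[0,T]$ were recorded, the accuracy would depend on the memory of the process and on the roughness of its paths, as is known since Castellana and Leadbetter \cite{CL}. Our purpose is to compute exactly what sampling adds to that error.

Kernel estimators were studied under random sampling by Masry \cite{Masry} and Wu \cite{Wu}, and under high frequency periodic sampling by Bosq \cite{Bosq} and Blanke and Pumo \cite{BP}. The work closest to ours is that of Lejeune \cite{Lej}, on histograms and frequency polygons with bin width $h_n$. For renewal and jittered times, his Theorem 3.2 bounds the integrated variance of the histogram by
\begin{equation}\label{old}
\limsup_{n\to\infty} nh_n^d\,\IV(\hat f_n)\le 1+C,
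\end{equation}
where $C>0$ depends on the design. The rate $n^{-2/(d+2)}$ of independent and identically distributed (i.i.d.) data follows. He assumes that the strong mixing coefficient of $(X_0,X_u)$ is $O(u^{-\rho})$ with $\rho>2$, together with a bound on the joint densities at large lags, a tail condition on $f$ and a bounded renewal density. His Theorem 4.2 is the analogue for the univariate frequency polygon. His Theorems 3.3 and 4.3 give sufficient observation times for periodic sampling at high frequency. The choice of the bin width is left open there.

More is known in discrete time and in specific models. Rio \cite[Chapter 1]{Rio} obtains the i.i.d.\ order of the integrated variance under summable strong mixing coefficients, and Dedecker and Merlev\`ede \cite{DM} treat histograms under another weak dependence condition. Brandes, Curato and Stelzer \cite{BCS} show how mixing rates pass to renewal samples. For linear processes, Hall and Hart \cite{HH} split the risk of a kernel estimator into its i.i.d.\ value and a term due to dependence. For diffusions, exact constants are due to Butucea and Neumann \cite{BN}, and critical sampling steps to Amorino and Gloter \cite{AG}. Data-driven smoothing is studied by Lerasle \cite{Ler} and by Ammous, Dedecker and Duval \cite{ADD}, among others, under conditions on the dependence between the past and whole blocks of the future. Each of these results needs either a model or a decay of dependence.

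We show that under random sampling neither is needed. Let $\bar f_n$ be the same estimator computed from the continuous record. At a fixed mean step, as soon as $P(X_0=X_u)=0$ for almost every $u$,
\begin{equation}\label{new}
\|\hat f_n-f\|_2^2=\|\bar f_n-f\|_2^2+\frac{b}{nh_n^d}+\text{remainder},
\end{equation}
where the mean absolute value of the remainder is negligible with respect to the risk. Here $b=1$ for the histogram and $b=(2/3)^d$ for the frequency polygon, in any dimension. This holds for every jittered design and every renewal design with finite variance, and it fails for every renewal design with finite mean and infinite variance. A nonasymptotic version for the mean error holds at every sampling frequency. The sufficient conditions of \cite{Lej} are thus replaced by necessary and sufficient ones. For mixing processes we find that the left side of (\ref{old}) is a limit equal to $1$ for every $\rho>1$, and that it can be infinite for $\rho=1$. Finally, since (\ref{new}) concerns the error itself and not only its mean, it leads to an optimal data-driven bin width.

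Several classical ideas are used. That random times remove aliasing goes back to Shapiro and Silverman \cite{SS}. Our main tool is a martingale approximation in the manner of Gordin \cite{Gor}, carried out on the sampling times with the path held fixed. It rests on a Fourier argument familiar in renewal theory (compare Stone \cite{Stone}). The martingale treatment of an integrated squared error follows Hall \cite{Hall}, and our covariance bound for mixing processes uses Rio's random signs.

Section \ref{prel} fixes the framework. Sections \ref{hist} and \ref{poly} state the results for the histogram and for the frequency polygon, and Section \ref{disc} comments on their scope. All proofs are in Section \ref{proofs}.

\section{Preliminaries and notations}\label{prel}

Throughout, $\{X_t,t\in\R\}$ is jointly measurable, each $X_t$ has density $f\in L_2(\R^d)$, and the law of $(X_t,X_{t+u})$ does not depend on $t$. Nothing else is assumed unless it is stated. Some statements involve the two-point mixing coefficient
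\[
\alpha(u):=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_0),\ B\in\sigma(X_u)\big\}.
\]
If $(X_0,X_u)$ has a density $f_u$, we put $g_u:=f_u-f\otimes f$ and $G(u):=\int\sup_z|g_u(y,z)|\dd y$. Otherwise $G(u):=\infty$. The Fourier transform is $\F w(\lambda):=\int e^{i\lambda\cdot x}w(x)\dd x$, and likewise for measures. The constant $C$ may change from line to line.

\subsection{Sampling schemes}

The observation times are $t_k=\delta_ns_k$, $1\le k\le n$. The mean step $\delta_n>0$ may be constant or may vary with $n$, and $T_n:=n\delta_n$. The sequence $(s_k)$ is independent of the process, and its law does not depend on $n$.

\medskip\noindent{\bf Renewal sampling} -- Here $s_0=0$ and $s_k=\tau_1+\dots+\tau_k$. The $\tau_k$ are positive and i.i.d., with a density, mean $1$, variance $\sigma^2\le\infty$ and characteristic function $\phi$. We set
\[
S(\lambda):=\frac{1-|\phi(\lambda)|^2}{|1-\phi(\lambda)|^2}\quad(\lambda\ne0),\qquad S(0):=\sigma^2 .
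\]
If $\sigma^2<\infty$, then $S$ is continuous, positive and tends to $1$ at infinity, so that $0<\inf S\le\sup S<\infty$. For Poisson times, $S\equiv1$.

\medskip\noindent{\bf Jittered sampling} -- Here $s_k=k+Z_k$. The $Z_k$ are i.i.d., with a density on $[-1/2,1/2]$ and characteristic function $\phi$. We set $S:=1-|\phi|^2$.

\medskip\noindent{\bf Periodic sampling} -- Here $s_k=k$.

\medskip
A design is called \emph{regular} if it is jittered, or if it is a renewal design with $\sigma^2<\infty$.

To each design we attach a continuous weighting $\bar w_n$ of the time axis. For renewal and periodic sampling, $\bar w_n$ is the uniform law on $[0,T_n]$. For jittered sampling, it is the average of the laws of $t_1,\dots,t_n$. This is again uniform on an interval of length $T_n$ when the jitter is uniform on $[-1/2,1/2]$.

\subsection{Integrated squared errors}

For an estimator $\hat f$ we write $\ISE(\hat f):=\|\hat f-f\|_2^2$. Its mean is
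\[
\MISE(\hat f)=\ISB(\hat f)+\IV(\hat f),\qquad \ISB(\hat f):=\|\E\hat f-f\|_2^2,\quad \IV(\hat f):=\E\|\hat f-\E\hat f\|_2^2 .
\]
We denote by $W^m$ the Sobolev space of functions whose weak derivatives of order at most $m$ are in $L_2(\R^d)$.

\section{Histogram}\label{hist}

\subsection{Definitions and assumptions}

Let $h=h_n\to0$. The bins are $\pi_j:=h(j+[-1/2,1/2)^d)$, $j\in\mathbb{Z}^d$, and $J(x)$ is the index of the bin containing $x$. The origin of the grid plays no role. For a probability measure $w$ on $\R$, put
\begin{equation}\label{est}
\hat f[w](x):=\frac1{h^d}\int K\Big(\frac xh-J(X_t)\Big)\,w(\mathrm{d}t),
\end{equation}
where $K$ is the indicator of $[-1/2,1/2)^d$. The histogram $\hat f_n$ corresponds to the empirical measure of $t_1,\dots,t_n$. Its continuous-time counterpart is $\bar f_n:=\hat f[\bar w_n]$. The two have the same expectation.

So that the statements can be reused in Section \ref{poly}, we write them with the symbols
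\[
b:=\|K\|_2^2=1,\qquad m:=1,\qquad \varpi(\omega):=|\omega|^2/12,
\]
and
\[
R(f):=(2\pi)^{-d}\int\varpi(\omega)|\F f(\omega)|^2\dd\omega,\qquad \Psi(c):=c^{2m}R(f)+bc^{-d}.
\]
Thus $R(f)=\|\nabla f\|_2^2/12$ in this section, and $\Psi(c)$ is the asymptotic constant of the MISE for i.i.d.\ data when $h_n=cn^{-1/(2m+d)}$. Finally, let
\[
\theta_h(\ell):=\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell P\big(J(X_t)=J(X_{t'})\big)\dd t\dd t'
\]
be the probability that the process is in the same bin at two independent uniform instants of $[0,\ell]$.

\medskip\noindent{\bf Assumption $\mathbf{B_0}$.} $f\in W^m$.

\medskip\noindent{\bf Assumption $\mathbf{B_1}$.} $\theta_{h_n}(\delta_n)\to0$.

\medskip
Assumption $B_1$ says nothing about long lags. For a fixed step, dominated convergence shows that it holds whenever $P(X_0=X_u)=0$ for almost every $u$. In particular it holds whenever the pairs $(X_0,X_u)$ have densities, as is assumed throughout \cite{Lej}. If $\delta_n\to0$ and $G(u)=O(u^{-\gamma})$ near $0$ for some $\gamma>0$, it holds as soon as $\delta_n/h_n^{d/\gamma}\to\infty$.

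\subsection{Rates of convergence}

The bias does not depend on the design. The following expansion is that of Lecoutre \cite{Lec}, stated for Sobolev densities.

\begin{lemma}\label{biasH}
Under $B_0$, $\ISB(\hat f_n)=h_n^{2m}(R(f)+o(1))$.
\end{lemma}

\subsubsection{Renewal and jittered samplings}

This is our main result.

\begin{theorem}\label{main}
Suppose that the design is regular and that $B_1$ holds.
\begin{enumerate}
\item As $n\to\infty$,
\[
\IV(\hat f_n)\sim\frac b{nh_n^d}+\IV(\bar f_n),\qquad \MISE(\hat f_n)\sim\frac b{nh_n^d}+\MISE(\bar f_n).
\]
\item Moreover,
\[
\E\Big|\ISE(\hat f_n)-\ISE(\bar f_n)-\frac b{nh_n^d}\Big|=o\big(\MISE(\hat f_n)\big).
\]
The same holds with both errors measured from $\E\hat f_n$ and with $\IV$ in place of $\MISE$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{const}
Suppose in addition that $B_0$ holds and that $h_n\sim cn^{-1/(2m+d)}$, $c>0$. Then $\liminf n^{2m/(2m+d)}\MISE(\hat f_n)\ge\Psi(c)$, and the following are equivalent:
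\begin{enumerate}
\item[(a)] $nh_n^d\,\IV(\bar f_n)\to0$;
\item[(b)] $n^{2m/(2m+d)}\MISE(\hat f_n)\to\Psi(c)$;
\item[(c)] $n^{2m/(2m+d)}\ISE(\hat f_n)\to\Psi(c)$ in $L_1(P)$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rot}
Let $d=1$, let $Q$ be the quantile function of $f$, and let $\{\cdot\}$ denote the fractional part. Consider
\begin{equation}\label{rotation}
X_t=Q(\{U+\Lambda t\}),
\end{equation}
where $U$ is uniform on $[0,1]$ and the speed $\Lambda>0$ is independent of $U$. The normalized occupation density of $\{U+\Lambda t\}$ over $[0,T_n]$ differs from $1$ by at most $1/(\Lambda T_n)$. Hence, when $\bar w_n$ is uniform,
\begin{equation}\label{rotbound}
\|\bar f_n-\E\bar f_n\|_2\le\|f\|_2/(\Lambda T_n).
\end{equation}
Take $\Lambda=\delta_n=1$. The paths are then periodic, and yet every renewal design with finite variance gives the exact i.i.d.\ constant. Periodic sampling of this process returns $n$ equal values, so Theorem \ref{main} cannot extend to periodic designs.
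\end{remark}

\subsubsection{High frequency sampling}

If the step is so short that successive observations share a bin, $B_1$ fails and the constant $b$ has to be modified. Let $\hat f_{(t)}$ be the estimator (\ref{est}) based on the single value $X_t$, and put
\[
c_h(u):=h^d\int\Cov\big(\hat f_{(0)}(x),\hat f_{(u)}(x)\big)\dd x=\int e^{i\lambda u}\mu_h(\mathrm{d}\lambda).
\]
The spectral measure $\mu_h$ exists by Lemma \ref{cov} below. Its mass is at most $b$ and tends to $b$ as $h\to0$. Define
\[
b_n:=\int S(\delta_n\lambda)\,\mu_{h_n}(\mathrm{d}\lambda).
\]

\begin{theorem}\label{anystep}
For a regular design there is a constant $C$, depending only on the law of $(s_k)$, such that for every process and all $n$, $\delta_n$, $h_n$,
\[
\Big|\MISE(\hat f_n)^{1/2}-\Big(\MISE(\bar f_n)+\frac{b_n}{nh_n^d}\Big)^{1/2}\Big|\le C\Big(\frac{\theta_{h_n}(\delta_n\sqrt n)+n^{-1}}{nh_n^d}\Big)^{1/2}.
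\]
The same inequality holds for $\IV$. For jittered sampling one may take $C=0$.
\end{theorem}

For jittered sampling this is only the conditional variance formula; the substance is in the renewal case. For Poisson times $b_n\to b$ whatever the step. Part 1 of Theorem \ref{main} then holds under the weaker condition $\theta_{h_n}(\delta_n\sqrt n)\to0$.

\begin{corollary}\label{rate}
Suppose that the design is regular, that $B_0$ holds and that $h_n\sim cn^{-1/(2m+d)}$. For every process and every sequence $(\delta_n)$,
\[
\MISE(\hat f_n)=O\big(n^{-2m/(2m+d)}\big)\quad\Longleftrightarrow\quad \IV(\bar f_n)=O\big(n^{-2m/(2m+d)}\big).
\]
\end{corollary}

\begin{remark}
For renewal sampling, the right-hand condition involves the design only through $T_n$. It therefore describes exactly the observation times that give the i.i.d.\ rate. These may be far shorter than path regularity suggests. The process in part 2 of Proposition \ref{sharp} satisfies the high frequency assumptions of \cite{Lej} with exponent $\gamma_0=1$. The time prescribed there for periodic sampling is of order $n^{2m/(2m+1)}\ln n$. This process has the form (\ref{rotation}) with $\E\Lambda^{-2}<\infty$, so by (\ref{rotbound}) the time $T_n=n^{m/(2m+1)}$ is enough for a regular renewal design.
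\end{remark}

\subsubsection{Mixing processes and choice of the bin width}

We now give explicit conditions, valid for all three schemes. For $\gamma>0$, let $\delta_n^*$ be the threshold of \cite{Lej}, equal to $h_n^d$, $h_n^d\ln(1/h_n)$ or $h_n^{d/\gamma}$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

\medskip\noindent{\bf Assumptions $\mathbf{B_2}$} (fixed step). We have $\delta_n=\delta$ and $P(X_0=X_u)=0$ for all $u>0$, and one of the following holds:
\begin{enumerate}
\item[(i)] $\alpha$ has a nonincreasing integrable majorant;
\item[(ii)] $\alpha(u)=o(1/(u\ln u))$ and $G(u)=O(1)$ as $u\to\infty$, and $h_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}

\noindent{\bf Assumptions $\mathbf{B'_2}$} (varying step). We have $G(u)\le C(1+u^{-\gamma})$ for all $u>0$, and one of the following holds:
\begin{enumerate}
\item[(i)] $\alpha(u)=O(u^{-\rho})$ with $\rho>1$, in which case $\delta_n^\circ:=\delta_n^*+h_n^{d(1-1/\rho)}$;
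\item[(ii)] $G$ has a nonincreasing integrable majorant on $[1,\infty)$, in which case $\delta_n^\circ:=\delta_n^*$.
\end{enumerate}

\begin{theorem}\label{mix}
Consider any of the three schemes, with $\sigma^2=\infty$ allowed.
\begin{enumerate}
\item Under $B_2$, $nh_n^d\,\IV(\hat f_n)\to b$.
\item Under $B'_2$, $nh_n^d\,\IV(\hat f_n)$ is bounded if $\delta_n^\circ=O(\delta_n)$, and tends to $b$ if $\delta_n^\circ=o(\delta_n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 removes the constant $C$ from (\ref{old}) and lowers $\rho>2$ to $\rho>1$. Under $B_2(i)$ it needs no bound on the joint densities, the tails of $f$ or the renewal density. This case is a short step from Rio's argument. For periodic sampling, the case $B'_2(ii)$ is essentially Theorem 3.3 of \cite{Lej}.
\end{remark}

The function $\Psi$ is smallest at $c_*:=(db/(2mR(f)))^{1/(2m+d)}$. We estimate $c_*$ by plug-in, an idea going back to Woodroofe \cite{Wood}, and we round the pilot estimate as in Le Cam's discretization device. For $n\ge3$, let
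\[
\hat R:=(2\pi)^{-d}\int_{|\omega|\le\ln n}\varpi(\omega)\Big|\frac1n\sum_{k=1}^ne^{i\omega\cdot X_{t_k}}\Big|^2\dd\omega,
\]
\[
\hat r:=\frac{\lceil\hat R^{1/2}\ln n\rceil}{\ln n},\qquad \hat h:=\Big(\frac{db}{2mn\hat r^2}\Big)^{1/(2m+d)}.
\]
Let $\tilde f_n$ be the estimator with bin width $\hat h$. If its squared $L_2$-norm exceeds $\ln n$, use the bin width $1$ instead.

\begin{theorem}\label{plug}
For a regular design, under $B_0$ and $B_2(i)$,
\[
n^{2m/(2m+d)}\,\ISE(\tilde f_n)\longrightarrow\min_{c>0}\Psi(c)\quad\text{in }L_1(P).
\]
\end{theorem}

In particular $n^{2m/(2m+d)}\MISE(\tilde f_n)$ has the same limit. By Lemma \ref{biasH} and Theorem \ref{mix}, no deterministic sequence $h_n\to0$ does better.

\subsubsection{Necessity of the assumptions}

\begin{proposition}\label{sharp}
Let $d=1$, $\delta_n=1$, $h_n\to0$ and $nh_n^2\to\infty$. Let $f$ be any bounded density with compact support. In each case below there is a strictly stationary process with marginal $f$, whose pairs $(X_0,X_u)$, $u>0$, have densities, and which has the stated properties.
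\begin{enumerate}
\item For any given renewal design with $\sigma^2=\infty$: along a subsequence, $nh_n\IV(\bar f_n)\to0$ and $nh_n\IV(\hat f_n)\to\infty$.
\item For periodic sampling: $|g_u|\le C\min(u^{-1},u^{-3})f\otimes f$ for all $u>0$, so that $\alpha(u)=O(u^{-3})$, but $nh_n\|\hat f_n-\E\hat f_n\|_2^2$ tends to $0$ in probability while its mean tends to $b$.
\item For all three schemes: $|g_u|\le2f\otimes f$ and $\alpha(u)\le1/u$ for $u\ge1$, but $nh_n\IV(\hat f_n)\to\infty$.
\end{enumerate}
\end{proposition}

The widths $cn^{-1/3}$ and $cn^{-1/5}$ are covered. Part 1 shows that a finite variance is necessary in Theorem \ref{main}. Part 2 shows that the concentration of the error is produced by the random design, and does not follow from two-point assumptions alone. Part 3 shows that (\ref{old}) is false for $\rho=1$.

\section{Frequency polygon}\label{poly}

\subsection{Definition}

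The frequency polygon interpolates the histogram between the centres of the bins, linearly in each coordinate. It is the estimator (\ref{est}) with $K(x)=\prod_{i=1}^d(1-|x_i|)_+$. We keep all the previous notation, now with
\[
b:=\|K\|_2^2=(2/3)^d,\qquad m:=2,\qquad \varpi(\omega):=\frac{|\omega|^4}{64}+\frac1{720}\sum_{i=1}^d\omega_i^4 .
\]
For $d=1$ this gives $R(f)=\frac{49}{2880}\|f''\|_2^2$.

\subsection{Rates of convergence}

The bias constant is due to Scott \cite{Scott} for $d=1$; see Hjort \cite{Hjort} for higher dimensions.

\begin{lemma}\label{biasFP}
If $f\in W^2$, then $\ISB(\hat f_n)=h_n^4(R(f)+o(1))$.
\end{lemma}

\begin{theorem}\label{FP}
With these values of $K$, $b$, $m$ and $\varpi$, Theorems \ref{main}, \ref{anystep}, \ref{mix} and \ref{plug}, Corollaries \ref{const} and \ref{rate}, and Proposition \ref{sharp} hold for the frequency polygon.
\end{theorem}

\begin{remark}
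For instance, let $d=1$, $f\in W^2$ and $h_n=cn^{-1/5}$. For a regular design, under $B_1$,
\[
n^{4/5}\MISE(\hat f_n)\to\frac{49}{2880}c^4\|f''\|_2^2+\frac2{3c}\quad\Longleftrightarrow\quad\IV(\bar f_n)=o(n^{-4/5}).
\]
In dimension $d$ the rate is $n^{-4/(d+4)}$. Only $d=1$ is treated in \cite{Lej}.
\end{remark}

\section{Discussion}\label{disc}

Under a regular design, the dependence in the process enters the first-order error only through the continuous-time estimator, as long as $B_1$ holds. Sampling adds a deterministic amount, the same for all regular designs. Any evaluation of the continuous-time risk therefore carries over to renewal samples, constants included, whether the process has short memory, long memory or periodic paths.

The results have limits. They describe two given estimators and make no minimax claim. Periodic sampling is covered only under dependence conditions, and Remark \ref{rot} shows that some condition is unavoidable there. Theorem \ref{plug} assumes a fixed step and $f\in W^m$; it does not adapt to a lower, unknown smoothness.

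\section{Proofs}\label{proofs}

The two estimators are treated together, so that Theorem \ref{FP} is proved along the way. We write $h$ and $\delta$ for $h_n$ and $\delta_n$. We use two classical facts.

\medskip\noindent\emph{Wiener's lemma.} If $w\in L_1(\R)$ and $1+\F w$ has no real zero, then $1/(1+\F w)=1+\F w'$ for some $w'\in L_1(\R)$.

\medskip\noindent\emph{Davis's inequality} \cite{Davis}. Real martingale differences $\xi_k$ satisfy $\E|\sum\xi_k|\le C\,\E(\sum\xi_k^2)^{1/2}$ with an absolute constant $C$.

\subsection{Auxiliary lemmas}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L_2(\R^d)$. For a random element $Y$ of this space, put $\tn Y:=(\E\|Y\|^2)^{1/2}$. The functions $K_j:=K(\cdot-j)$ are nonnegative, have integral $1$ and sum to $1$. Jensen's inequality gives
\begin{equation}\label{bessel}
\Big\|\sum_jx_jK_j\Big\|^2\le\sum_jx_j^2,\qquad\sum_j\langle y,K_j\rangle^2\le\|y\|^2 .
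\end{equation}
We measure time in units of $\delta$ and set
\[
\beta(t):=K_{J(X_{\delta t})},\qquad H(t):=\beta(t)-\E\beta(0),\qquad p_j:=P(X_0\in\pi_j).
\]
Then $\|\beta(t)\|^2=b\le1$, $\|H(t)\|\le2$ and $\tn{H(t)}\le1$. Also
\[
\|\E\beta(0)\|^2\le\sum_jp_j^2\le h^d\|f\|^2,\qquad \E\langle H(t),H(t+u)\rangle=c_h(\delta u).
\]
In particular $c_h(0)=b-\|\E\beta(0)\|^2\to b$.

\begin{lemma}\label{cov}
The function $c_h$ is continuous and positive definite. For $u>0$,
\[
|c_h(u)|\le\min\{1,4\alpha(u),h^dG(u)\},\qquad |c_h(u)|\le P(|X_u-X_0|_\infty\le2h)+h^d\|f\|^2 .
\]
\end{lemma}

\begin{proof}
The function $c_h$ is a covariance function bounded by $1$. We have
\[
2(c_h(0)-c_h(\delta u))=\E\int_0^1\|H(t+u)-H(t)\|^2\dd t .
\]
This tends to $0$ with $u$, by continuity of translations in $L_2$ and dominated convergence. Hence $c_h$ is continuous.

The numbers $\Gamma_e:=\langle K_0,K_e\rangle$ are nonnegative, sum to $1$, and vanish for $|e|_\infty>1$. The second bound follows from $c_h(u)=\E\Gamma_{J(X_u)-J(X_0)}-\|\E\beta(0)\|^2$. Next,
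\[
c_h(u)=\sum_e\Gamma_e\sum_j\Cov\big(\mathbf 1_{\pi_j}(X_0),\mathbf 1_{\pi_{j+e}}(X_u)\big).
\]
When $g_u$ exists, the inner sum equals $\sum_j\int_{\pi_j\times\pi_{j+e}}g_u$, whose modulus is at most $h^dG(u)$. The inner sum is also the average, over independent symmetric signs $(\epsilon_j)$, of $\Cov(\epsilon_{J(X_0)},\epsilon_{J(X_u)-e})$ computed with the signs fixed. Each such covariance has modulus at most $4\alpha(u)$.
\end{proof}

By Bochner's theorem $\mu_h$ exists, and every finite signed measure $\zeta$ on $\R$ satisfies
\begin{equation}\label{spec}
\tn{{\textstyle\int} H\dd\zeta}^2=\int|\F\zeta(\delta\lambda)|^2\mu_h(\mathrm{d}\lambda).
\end{equation}

\begin{lemma}\label{occ}
\begin{enumerate}
\item For every bounded interval $I$ and every $\ell>0$,
\[
\tn{{\textstyle\int_I}H(t)\dd t}\le(|I|+\ell)\,\theta_h(\delta\ell)^{1/2}.
\]
Moreover $\theta_h(\ell')\le4\theta_h(\ell)$ for $\ell'\ge\ell$.
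\item For fixed $w\in L_1(\R)$, the quantity $\tn{\int H(t+u)w(u)\dd u}$ does not depend on $t$ and is at most $\|w\|_1$. Under $B_1$ it tends to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $O_j(I)$ be the Lebesgue measure of $\{t\in I:X_{\delta t}\in\pi_j\}$. Then
\[
\Big(\E\sum_jO_j(I)^2\Big)^{1/2}=|I|\,\theta_h(\delta|I|)^{1/2}.
\]
The left side is monotone and subadditive in $I$. By (\ref{bessel}), and since centring reduces second moments, it dominates $\tn{\int_IH}$. Covering $I$ by $\lceil|I|/\ell\rceil$ intervals of length $\ell$ gives both claims of part 1.

In part 2, the first two claims follow from (\ref{spec}). Convergence to $0$ holds for step functions $w$ by part 1 with $\ell=1$, and these are dense in $L_1(\R)$.
\end{proof}

\begin{proof}[Proof of Lemmas \ref{biasH} and \ref{biasFP}]
We have $\E\hat f_n=P_hf$, where $P_hw:=\sum_j(h^{-d}\int_{\pi_j}w)K_j(\cdot/h)$. This operator is a contraction of $L_2$, it is local at scale $h$, and it reproduces polynomials of degree less than $m$. The Poincar\'e inequality of order $m$, applied on cubes of side $3h$ and summed, gives $\|P_hw-w\|\le Ch^m\|w\|_{W^m}$. It is therefore enough to prove $h^{-2m}\|P_hw-w\|^2\to R(w)$ for smooth $w$ with compact support.

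At $x=h(j+y)$, Taylor's formula gives
\[
(P_hw-w)(x)=\begin{cases}-h\sum_iy_i\,\partial_iw(hj)+O(h^2),& m=1,\ y\in[-\frac12,\frac12)^d,\\[3pt]
h^2\sum_i\big(\frac1{24}+\frac{y_i(1-y_i)}2\big)\partial_i^2w(hj)+O(h^3),& m=2,\ y\in[0,1)^d.\end{cases}
\]
For uniform $y$, the coefficients are independent. They have mean $0$ and variance $1/12$ in the first case, and mean $1/8$ and variance $1/720$ in the second. Squaring, integrating in $y$ and summing over $j$ gives Riemann sums for $R(w)$.
\end{proof}

\subsection{A martingale decomposition}

Let $w_0$ be the indicator of $[-1,0]$ for renewal sampling, and the density of $Z_1$ for jittered sampling. Put
\[
\bar\Sigma_n:=\sum_{k=1}^n\int H(k+u)w_0(u)\dd u .
\]
Let $\mathcal G_k$ be the $\sigma$-algebra generated by the whole process (including its time integrals) and by $s_1,\dots,s_k$.

\begin{lemma}\label{mart}
For a regular design,
\[
\sum_{k=1}^nH(s_k)=\bar\Sigma_n+M_n+\Delta_n,\qquad M_k:=D_1+\dots+D_k,
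\]
where, with constants depending only on the law of $(s_k)$:
\begin{enumerate}
\item $\E(D_k\mid\mathcal G_{k-1})=0$, $\E(\|D_k\|^2\mid\mathcal G_{k-1})\le C$ and $\tn{D_k}^2=b_n$;
\item $\tn{\Delta_n}^2\le C(1+n\theta_h(\delta\sqrt n))$, and $\Delta_n=0$ for jittered sampling;
\item under $B_1$, $\eta_n:=\max_k\tn{D_k-\beta(s_k)}\to0$ and $\tn{\Delta_n}=o(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Jittered sampling} -- Take $D_k:=H(k+Z_k)-\int H(k+u)w_0(u)\dd u$. It is conditionally centred and bounded by $4$. Since $\E|e^{i\lambda Z_k}-\phi(\lambda)|^2=S(\lambda)$, formula (\ref{spec}) gives $\tn{D_k}^2=b_n$. Part 3 follows from Lemma \ref{occ}.

\medskip\noindent
\emph{Renewal sampling} -- Let $\phi_1$ and $\phi_2$ be the Fourier transforms of the functions $P(\tau_1>x)$ and $\int_x^\infty P(\tau_1>y)\dd y$ on $(0,\infty)$. Both functions are integrable because $\E\tau_1^2<\infty$. Integration by parts gives
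\[
i\lambda\phi_1=\phi-1,\qquad i\lambda\phi_2=\phi_1-1 .
\]
The function $\phi_1$ has no zero, since $\phi_1(0)=1$ and $\phi(\lambda)\ne1$ for $\lambda\neq0$. Multiplying numerator and denominator by $1-i\lambda$, we get
\[
\frac{\phi_2}{\phi_1}=\frac{1+\phi_2-\phi_1}{1+\phi_1-\phi}.
\]
As $\tau_1$ has a density, Wiener's lemma shows that this ratio equals $1+\F v$ for some $v\in L_1(\R)$. By Hermitian symmetry $v$ is real. Multiplying by $1-\phi=-i\lambda\phi_1$ gives $(1+\F v)(1-\phi)=1-\phi_1$, that is,
\begin{equation}\label{poisson}
\phi+(\phi-1)\F v-\phi_1=0 .
\end{equation}

Put $V(t):=\int H(t+u)v(u)\dd u$ and define
\begin{align*}
D_k&:=H(s_k)+V(s_k)-V(s_{k-1})-\int_{s_{k-1}}^{s_k}H(t)\dd t,\\
\Delta_n&:=V(0)-V(s_n)+\int_n^{s_n}H(t)\dd t .
\end{align*}
Since $\bar\Sigma_n=\int_0^nH$, the decomposition holds by telescoping.

We can write $D_k=\int H(s_{k-1}+u)\,\zeta_{\tau_k}(\mathrm{d}u)$, where $\zeta_\tau$ is the finite signed measure with
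\[
\F\zeta_\tau(\lambda)=e^{i\lambda\tau}+(e^{i\lambda\tau}-1)\Big(\F v(\lambda)-\frac1{i\lambda}\Big).
\]
For $\lambda\ne0$, (\ref{poisson}) gives $\F v-1/(i\lambda)=\phi/(1-\phi)$. Therefore
\[
\F\zeta_\tau(\lambda)=\frac{e^{i\lambda\tau}-\phi(\lambda)}{1-\phi(\lambda)}\quad(\lambda\ne0),\qquad \F\zeta_\tau(0)=1-\tau .
\]
At $\tau=\tau_k$ this has mean $0$ and mean squared modulus $S(\lambda)$. So the mean of the measure $\zeta_{\tau_k}$ is the zero measure. As $H$ is bounded and $\tau_k$ is independent of $\mathcal G_{k-1}$, the variable $D_k$ is conditionally centred. Conditioning on the design and using (\ref{spec}) gives $\tn{D_k}^2=b_n$. The bound $\|D_k\|\le2(1+2\|v\|_1+\tau_k)$ completes part 1.

Condition on the design again, and apply Lemma \ref{occ} with $\ell=\sqrt n$. Since $\E(s_n-n)^2=n\sigma^2$,
\[
\tn{\Delta_n}\le2\|v\|_1+(\sigma+1)\sqrt n\,\theta_h(\delta\sqrt n)^{1/2}.
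\]
This is part 2. In the same way, with $\ell=1$,
\[
\tn{D_k-\beta(s_k)}\le\|\E\beta(0)\|+2\tn{V(0)}+\big(\E(\tau_1+1)^2\,\theta_h(\delta)\big)^{1/2}.
\]
Under $B_1$ the right side tends to $0$, and so does $\theta_h(\delta\sqrt n)\le4\theta_h(\delta)$. This is part 3.
\end{proof}

Let $Y:=\bar\Sigma_n+nh^d(\E\hat f_n-f)(h\,\cdot)$, which is $\mathcal G_0$-measurable. A change of variables gives
\begin{equation}\label{rep}
n^2h^d\,\ISE(\bar f_n)=\|Y\|^2,\qquad n^2h^d\,\ISE(\hat f_n)=\|Y+M_n+\Delta_n\|^2 .
\end{equation}
For errors measured from $\E\hat f_n$, take $Y:=\bar\Sigma_n$ instead. The next two proofs apply to both choices.

\subsection{Proof of Theorem \ref{anystep} and Corollary \ref{rate}}

By Lemma \ref{mart}, the variables $Y,D_1,\dots,D_n$ are orthogonal, so $\tn{Y+M_n}^2=\tn Y^2+nb_n$. Hence
\[
\Big|\,\tn{Y+M_n+\Delta_n}-\big(\tn Y^2+nb_n\big)^{1/2}\Big|\le\tn{\Delta_n}.
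\]
Dividing by $(n^2h^d)^{1/2}$ proves the theorem.

Since $\theta_h\le1$ and $b_n\le\sup S$, the square roots of $\IV(\hat f_n)$ and $\IV(\bar f_n)$ differ by $O((nh^d)^{-1/2})$. Together with the bias expansion, this proves the corollary. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{const}}

\emph{Step 1: the increments favour no direction.} Let
\[
\Xi:=\sup_{\|y\|\le1}\sum_{k=1}^n\langle y,D_k\rangle^2 .
\]
We claim that $\E\Xi=o(n)$. Let $N_j$ be the number of observations in $\pi_j$. By (\ref{bessel}), for $\|y\|\le1$,
\[
\sum_k\langle y,\beta(s_k)\rangle^2=\sum_jN_j\langle y,K_j\rangle^2\le\max_jN_j .
\]
Therefore $\E\Xi\le2\E\max_jN_j+2n\eta_n^2$. The counts $N_j$ do not depend on $K$, so we may bound them by applying Lemma \ref{mart} to the histogram. In that case $\sum_jN_j^2=\|\sum_k\beta(s_k)\|^2$, and
\[
\E\max_jN_j\le n\|\E\beta(0)\|+\tn{\bar\Sigma_n}+\tn{M_n}+\tn{\Delta_n}.
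\]
The first term is $o(n)$. So is the second, by part 2 of Lemma \ref{occ}. The last two are $O(\sqrt n)$. The claim follows.

Now let $0\le p<p'\le n$ and let $Y'$ be $\mathcal G_p$-measurable with $\tn{Y'}<\infty$. Davis's inequality and the Cauchy--Schwarz inequality give
\begin{equation}\label{cross}
\E|\langle Y',M_{p'}-M_p\rangle|\le C\,\E\big(\|Y'\|\,\Xi^{1/2}\big)\le C\,\tn{Y'}\,(\E\Xi)^{1/2}=o(\sqrt n)\,\tn{Y'},
\end{equation}
uniformly in $p$, $p'$ and $Y'$.

\medskip\noindent
\emph{Step 2: $\|M_n\|^2/n\to b$ in $L_1(P)$.} We have
\[
\|M_n\|^2=\sum_k\|D_k\|^2+2\sum_k\langle M_{k-1},D_k\rangle .
\]
Since $\|\beta(s_k)\|^2=b$, we get $\E|\sum_k\|D_k\|^2-nb|\le n\eta_n(\eta_n+2)=o(n)$.

For the second sum, fix an integer $q$ and cut $\{1,\dots,n\}$ into at most $q$ consecutive blocks of length at most $\lceil n/q\rceil$. Let $k'$ be the index just before the block containing $k$. Applying (\ref{cross}) to each block gives
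\[
\E\Big|\sum_k\langle M_{k'},D_k\rangle\Big|\le q\,o(\sqrt n)\,\tn{M_n}=o(n).
\]
The remaining terms $\langle M_{k-1}-M_{k'},D_k\rangle$ are martingale differences. By part 1 of Lemma \ref{mart},
\[
\E\Big(\sum_k\langle M_{k-1}-M_{k'},D_k\rangle\Big)^2\le C\sum_k\tn{M_{k-1}-M_{k'}}^2\le\frac{Cn^2}q .
\]
Thus $\limsup_n\E|n^{-1}\|M_n\|^2-b|\le Cq^{-1/2}$, and $q$ is arbitrary.

\medskip\noindent
\emph{Step 3: conclusion.} By (\ref{cross}), $\E|\langle Y,M_n\rangle|=o(\sqrt n)\tn Y$. Also
\[
\E\big|\|Y+M_n+\Delta_n\|^2-\|Y+M_n\|^2\big|\le\tn{\Delta_n}\big(2\tn Y+2\tn{M_n}+\tn{\Delta_n}\big),
\]
where $\tn{\Delta_n}=o(\sqrt n)$. Together with Step 2, this gives
\[
\E\big|\|Y+M_n+\Delta_n\|^2-\|Y\|^2-nb\big|=o\big(n+\tn Y^2\big).
\]
Divide by $n^2h^d$ and use (\ref{rep}). Dropping the absolute value gives part 1 of the theorem. By part 1 the right side is then $o(\MISE(\hat f_n))$, or $o(\IV(\hat f_n))$ in the centred case. This is part 2.

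\medskip
For the corollary, part 1 and the bias expansion give
\[
n^{2m/(2m+d)}\MISE(\hat f_n)=(1+o(1))\big(\Psi(c)+c^{-d}\,nh^d\,\IV(\bar f_n)\big).
\]
This proves the lower bound and the equivalence of (a) and (b). Clearly (c) implies (b). Under (a), the random part of $\bar f_n-f$ is negligible in mean square, so $n^{2m/(2m+d)}\ISE(\bar f_n)\to c^{2m}R(f)$ in $L_1(P)$. Part 2 of the theorem then gives (c). \qed

\subsection{Proof of Theorem \ref{mix}}

Let $\nu_r$ be the law of $s_{r+1}-s_1$ and let $\nu:=\sum_{r\ge1}\nu_r$. In all three schemes, $\nu$ is carried by $(0,\infty)$ and $\sup_x\nu([x,x+1))<\infty$. For renewal times, the latter follows by restarting at the first point in the interval. We have
\begin{equation}\label{lags}
nh^d\,\IV(\hat f_n)=c_h(0)+2\sum_{r=1}^{n-1}\Big(1-\frac rn\Big)\int c_h(\delta u)\,\nu_r(\mathrm{d}u).
\end{equation}
Let $q\ge1$ be an integer, and let $\kappa$ be a nonincreasing majorant of $|c_h|$ on $[\delta q,\infty)$. The measure $\sum_{r<n}\nu_r$ has mass less than $n$, so the lags beyond $q+n$ contribute at most $2n\kappa(\delta(q+n))$. Hence
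\begin{equation}\label{split}
|nh^d\,\IV(\hat f_n)-c_h(0)|\le2\int_{(0,q)}|c_h(\delta u)|\,\nu(\mathrm{d}u)+C\sum_{i=q}^{q+n}\kappa(\delta i).
\end{equation}

\emph{Fixed step} -- For each $q$, the integral in (\ref{split}) tends to $0$, by the second bound of Lemma \ref{cov} and dominated convergence. Put $a(u):=\sup_{u'\ge u}\alpha(u')$.

Under $B_2(i)$, take $\kappa=4a$ and let $q\to\infty$ after $n$.

Under $B_2(ii)$, fix a large $q$ and take $\kappa=\min(4a,Ch^d)$. The terms with $i\le h^{-d/2}$ add up to $O(h^{d/2})$. The others add up to at most
\[
o(1)\sum_{h^{-d/2}<i\le q+n}\frac1{i\ln i},
\]
and this last sum is bounded because $h=O(n^{-\varepsilon})$.

\medskip\noindent
\emph{Varying step} -- Under $B'_2(i)$, take $\kappa(u)=\min\{1,Ch^d(1+u^{-\gamma}),Cu^{-\rho}\}$. Under $B'_2(ii)$, take $\kappa=\min(1,h^d\bar G)$, where $\bar G$ is a nonincreasing majorant of $G$ that equals $Cu^{-\gamma}$ on $(0,1]$ and is integrable at infinity. In both cases $\kappa$ majorizes $|c_h|$ on $(0,\infty)$, and direct integration gives $\int_0^\infty\kappa\le C\delta_n^\circ$. By monotonicity,
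\[
\sum_{i\ge1}\kappa(\delta i)\le\frac{C\delta_n^\circ}\delta,\qquad|c_h(\delta u)|\le\min\Big(1,\frac{C\delta_n^\circ}{\delta u}\Big).
\]
Both claims follow from (\ref{split}) with $q=1$. \qed

\subsection{Proof of Theorem \ref{plug}}

Real functions of $X_0$ and $X_u$ bounded by $1$ have covariance at most $4\alpha(u)$ in modulus. Applying this to sines and cosines gives, uniformly in $\omega$,
\[
\E\Big|\frac1n\sum_ke^{i\omega\cdot X_{t_k}}-\F f(\omega)\Big|^2\le\frac1n\Big(1+16\int\alpha(\delta u)\,\nu(\mathrm{d}u)\Big)\le\frac Cn .
\]
Let $R_n$ be the integral defining $R(f)$, restricted to $|\omega|\le\ln n$. Then $R_n\to R(f)\in(0,\infty)$. The triangle inequality in $L_2(\varpi\dd\omega)$ yields
\[
\E(\hat R^{1/2}-R_n^{1/2})^2\le C(\ln n)^{2m+d}/n .
\]
So the event $\Omega_n:=\{|\hat R^{1/2}-R_n^{1/2}|\le1/\ln n\}$ satisfies $P(\Omega_n^c)\le C(\ln n)^{2m+d+2}/n$.

On $\Omega_n$, the width $\hat h$ takes one of three deterministic values $h_{n,1},h_{n,2},h_{n,3}$, each equivalent to $c_*n^{-1/(2m+d)}$. Let $\mathcal L(h)$ be $n^{2m/(2m+d)}$ times the ISE at bin width $h$, and let $\tilde{\mathcal L}$ be the same quantity for $\tilde f_n$. Put $\Psi_*:=\Psi(c_*)$. By Theorem \ref{mix}, each sequence $(h_{n,i})_n$ satisfies (b) of Corollary \ref{const}, hence also (c). Therefore
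\[
\E\big(|\mathcal L(\hat h)-\Psi_*|\,\mathbf 1_{\Omega_n}\big)\le\sum_{i=1}^3\E|\mathcal L(h_{n,i})-\Psi_*|\to0 .
\]

Suppose that $\hat h$ is replaced by $1$. Then the error at width $\hat h$ has norm at least $\sqrt{\ln n}-\|f\|$, while the error at width $1$ has norm at most $1+\|f\|$. For large $n$ this implies $\mathcal L(\hat h)\ge\max(\tilde{\mathcal L},2\Psi_*)$. So $|\tilde{\mathcal L}-\Psi_*|\le|\mathcal L(\hat h)-\Psi_*|$ in all cases.

Finally, $\tilde{\mathcal L}\le n^{2m/(2m+d)}(\sqrt{\ln n}+\|f\|)^2$ always holds. The contribution of $\Omega_n^c$ to $\E|\tilde{\mathcal L}-\Psi_*|$ therefore tends to $0$. \qed

\subsection{Proof of Proposition \ref{sharp}}

The sets $I_j:=Q^{-1}(\pi_j)$ are intervals of length $p_j$, and at most $C/h$ of them are nonempty.

Parts 1 and 2 use the process (\ref{rotation}) with a speed $\Lambda$ that has a density. Let $\chi_u$ be the $1$-periodic density of $\Lambda u$ modulo $1$, and let $F$ be the distribution function of $f$. Then
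\[
f_u(y,z)=\chi_u(F(z)-F(y))f(y)f(z).
\]
Let $a_k$ be the squared norm of the $k$th Fourier coefficient of the $L_2(\R)$-valued function $x\mapsto K_{J(Q(x))}$ on $[0,1]$. The $k$th coefficient of the indicator of an interval has modulus at most $1/(\pi|k|)$. So (\ref{bessel}) and Parseval's identity give
\begin{equation}\label{ak}
a_k\le\frac C{hk^2}\quad(k\neq0),\qquad\sum_{k\ne0}a_k=c_h(0)\to b .
\end{equation}
Put $S_n(\lambda):=n^{-1}\E|\sum_{l=1}^ne^{i\lambda s_l}|^2$. Integrating in $U$, we obtain
\begin{equation}\label{cond}
nh\,\E\big(\|\hat f_n-\E\hat f_n\|^2\mid\Lambda\big)=\sum_{k\ne0}a_kS_n(2\pi k\Lambda).
\end{equation}

\medskip\noindent
\emph{Part 1.} Summing geometric series gives, for $\lambda\ne0$,
\[
S_n=S-\frac2n\,\mathrm{Re}\,\frac{\phi(1-\phi^n)}{(1-\phi)^2}\ \ge\ S-\frac4{n|1-\phi|^2}.
\]
As $\lambda\to0$ we have $|1-\phi(\lambda)|\sim|\lambda|$. Since $\sigma^2=\infty$, Fatou's lemma gives
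\[
\lambda^{-2}(1-|\phi(\lambda)|^2)=\lambda^{-2}\,\E\big(1-\cos\lambda(\tau_1-\tau_2)\big)\to\infty .
\]
Let $k_n:=(\sqrt n/h)^{1/2}$, so that $k_nh\to\infty$ and $k_n/\sqrt n\to0$. Let $E_n:=[n^{-1/2},2n^{-1/2}]$. The last two displays show that $S_n(2\pi k\Lambda)\to\infty$, uniformly over $1\le|k|\le k_n$ and $\Lambda\in E_n$. By (\ref{ak}), these values of $k$ carry mass $b-o(1)$. Hence the infimum $A_n$ of the right side of (\ref{cond}) over $\Lambda\in E_n$ tends to infinity.

On the other hand, by (\ref{rotbound}) and $\tn{H(t)}\le1$, the latter applied given $\Lambda$,
\[
nh\,\IV(\bar f_n)\le h\|f\|^2+nP(\Lambda<n^{-1/2}).
\]
Put $q_1:=1$. Given $q_i$, choose $n_i>n_{i-1}$ with $q_iA_{n_i}\ge i$, and put $q_{i+1}:=q_i/(2in_i)$. Then $1\le\sum_iq_i\le2$. Let the law of $\Lambda$ be the mixture of the uniform laws on the $E_{n_i}$, with weights proportional to $q_i$. At $n=n_i$ we get $nh\,\IV(\hat f_n)\ge i/2$ and $nP(\Lambda<n^{-1/2})\le1/i$.

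\medskip\noindent
\emph{Part 2.} Let $\Lambda$ be the sum of three independent uniform variables on $[0,1]$. The Fourier series of $\chi_u$ gives $|\chi_u-1|\le\sum_{k\ne0}(\pi|k|u)^{-3}$. Also $\chi_u\le C/u$ for $u\le1$. This proves the bound on $g_u$.

For each $k\ne0$, the variable $\{k\Lambda\}$ is uniform. The function $S_n(2\pi x)$ is Fej\'er's kernel: it has integral $1$ over a period and is at most $1/(4nx^2)$ for $|x|\le1/2$. So the mean of (\ref{cond}) is $c_h(0)$, which tends to $b$.

Fix $q\ge1$. With probability at least $1-2/q$, every $k\Lambda$ with $1\le|k|\le q/h$ is at distance at least $h/q^2$ from $\mathbb Z$. The expectation, restricted to this event, of the corresponding part of (\ref{cond}) is at most $q^2/(2nh)$, which tends to $0$. By (\ref{ak}), the remaining part has expectation at most $C/q$. As $q$ is arbitrary, (\ref{cond}) tends to $0$ in probability. The conditional Markov inequality completes the proof.

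\medskip\noindent
\emph{Part 3.} Take the following independent objects: a length $L$ with $P(L>x)=1/x$ for $x\ge1$; uniform variables $U$ and $U_i$, $i\in\mathbb Z$, on $[0,1]$; and a two-sided Brownian motion $B$. Let $\Phi$ be the standard normal distribution function, and set
\[
\xi_t:=\Phi(B_{t+1}-B_t),\qquad X_t:=Q\big(\{U_{\lfloor U+t/L\rfloor}+L^{-1/2}\xi_t\}\big).
\]
This process is strictly stationary with marginal $f$. Its pairs have densities, because $\xi_u-\xi_0$ has one.

Let $u\ge1$, so that $\xi_0$ and $\xi_u$ are independent and uniform. Given $L$, the times $0$ and $u$ use the same $U_i$ with probability $(1-u/L)_+$. If they do not, $X_0$ and $X_u$ are independent. If they do, the joint density of the two arguments of $Q$ is at most $\sqrt L$. Since $\E\sqrt L=2$ and $\E(1-u/L)_+=1/(2u)$, we get $|g_u|\le2f\otimes f$ and $\alpha(u)\le1/u$. The same conditioning gives
\[
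c_h(u)=\E\big[(1-u/L)_+\,e_h(L)\big],\qquad e_h(L):=\E\big(\|\E(H(0)\mid L,U_0)\|^2\mid L\big)\ge0 .
\]
Given $L$, the arc $[U_0,U_0+L^{-1/2}]$ lies inside a single $I_j$ with probability at least $1-C/(h\sqrt L)$. Hence
\[
e_h(L)\ge b\big(1-C/(h\sqrt L)\big)-h\|f\|^2 .
\]
This is at least $b/2$ when $h$ is small and $L\ge C_1h^{-2}$, for a suitable constant $C_1$. Thus $c_h(u)\ge0$ for $u\ge1$, and $c_h(u)\ge b/(4u)$ for $u\ge C_1h^{-2}$.

In all three schemes, $\nu_r([r/2,2r])\ge1/2$ for large $r$. So (\ref{lags}) gives
\[
nh\,\IV(\hat f_n)\ge-2\nu((0,1))+\sum_{2C_1h^{-2}\le r\le n/2}\frac b{16r}.
\]
The right side tends to infinity because $nh^2\to\infty$. \qed

\end{document}
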